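# Critical Loss Probability and Optimal Error Distribution for an Uncertain Unstable Plant with Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits of estimation are established for an unstable linear plant whose parameters are constant but not exactly known, and whose measurements are dropped by a two-state Markov channel. For any nominal plant with nondegenerate Gaussian initial state and measurement noise and a nonzero output matrix, a necessary and sufficient condition is found for the noise-free output to be estimable, with a bounded $p$-th error moment, under all sufficiently small perturbations of the state transition matrix. The condition involves only the eigenvalues and the channel. It can be strictly more demanding than that of the Kalman filter, even when the whole state is measured. Apart from a boundary case, the threshold is also determined when only a compact set containing the characteristic polynomial is known and the noises are arbitrary with bounded moments. Analytically parametrized Gaussian plants are then studied near a regular parameter value, where the unstable eigenvalues are simple and observable and none lies on the unit circle. A rank test decides whether the state can be estimated with an error bounded in probability. When it can and the parameters are identifiable, the optimal error is asymptotically a Gaussian mixture, whose covariance obeys the random Riccati recursion of a sensitivity plant.

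## I. Introduction

When a sensor reports to an estimator through a network, some of its packets never arrive. Two questions then govern the design: how reliable the channel must be, and how large the estimation error is when the channel is reliable enough. Both matter most for an unstable plant, whose estimation error grows during every outage.

For an exactly known model, these questions are well understood. In [3], the expected covariance of the Kalman filter is shown to diverge beyond a critical loss probability. This probability is computed for non-degenerate plants in [4]. For independent losses it is computed in general in [5], through the notion of an eigenvalue cycle, and [6] covers Markov and more general channels. Convergence of the covariance to a stationary distribution is proved in [7], [8].

Much less is known when the model is inexact. Zhou [2] derives a robust estimator by penalizing the sensitivity of the innovations to parametric errors. In [1], he studies the stationary distribution of its pseudo-covariance matrix (PCM), with the aim of assessing estimation performance and channel requirements. The PCM, however, is computed from nominal data and is not the covariance of the actual error. As Proposition 1 below shows, when the output matrix is known and an observable unstable eigenvalue is uncertain, no linear estimator keeps the actual error bounded in probability for all admissible plants.

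Learning the model on line is a natural remedy. The regret bounds of [9], [10] exclude explosive plants, and [11] treats such plants after they have been stabilized by feedback. For a fully observed explosive autoregression, the asymptotics of least squares are classical [12], and the effect of parameter estimation on the prediction error is known not to vanish [13]. These works give neither a channel requirement nor an optimal state estimation error for an uncertain unstable plant.

This paper addresses both questions for constant parametric errors, with all estimators allowed to compete.

- Theorem 2 gives the exact channel requirement for estimating the noise-free output of a Gaussian plant under arbitrarily small unstructured errors. Its only assumption on the nominal matrices is a nonzero output matrix. The requirement does not depend on the sensors, so any gain in the critical value that several sensors provide for an exact model is lost.
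- Theorem 1 treats an arbitrary compact set of characteristic polynomials, with noises of bounded moments, except on the boundary of the stability region. If only the order $n$ and a bound $\rho>1$ on the spectral radius are known, the mean-square critical probability of independent losses is $\rho^{-4n}$. This is the square of the worst value for a known model.
- Theorems 3 and 4 concern structured errors as in [1], under the regularity conditions (R1) and (R2) of Section IV. They decide whether the state can be estimated at all and, under an identifiability condition, give the optimal asymptotic distribution of the actual error.

Several tools are borrowed. Eigenvalue cycles come from [5], and zeros of linear recurrences were used for observability under losses in [16]. Comparing two trajectories that both fit the data is standard in optimization-based estimation [17]. The splitting of an explosive process into a trend and a remainder goes back to [12]. Section IV uses Prony's method, the linearization underlying the extended Kalman filter [18], and the one-step and local perturbation arguments of Le Cam [19].

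The paper is arranged as follows. Section II describes the plant and collects preliminaries. Channel requirements are derived in Section III, and the optimal error distribution in Section IV. Section V gives examples and Section VI concludes. The longer proofs are in the appendix.

Throughout, $|\cdot|$ is the Euclidean or operator norm, $^*$ is the conjugate transpose, and $c$ is a positive constant that may change from line to line. $O_P(1)$ denotes a sequence bounded in probability, and $o_P(1)$ one that tends to zero in probability. For $\chi(z)=z^n+a_1z^{n-1}+\dots+a_n$, write $(\chi*s)_t=s_t+a_1s_{t-1}+\dots+a_ns_{t-n}$. Sequences to which this is applied are zero at negative times.

## II. The Uncertain Plant and Some Preliminaries

Consider the plant
$$
x_{k+1}=Ax_k+Bw_k,\qquad s_k=Cx_k,\qquad y_k=s_k+v_k,\qquad k\ge 0, \tag{1}
$$
with $x_k\in\mathbb R^n$. The measurement $y_k$ is delivered if and only if $\gamma_k=1$. The process $(\gamma_k)_{k\in\mathbb Z}$ is a stationary Markov chain, independent of $(x_0,w,v)$, with
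$$
\Pr(\gamma_{k+1}=1\mid\gamma_k=1)=\alpha,\qquad \Pr(\gamma_{k+1}=0\mid\gamma_k=0)=\beta,\qquad 0<\alpha,\beta<1 .
$$
The loss probability is $\bar\gamma=(1-\alpha)/(2-\alpha-\beta)$. Losses are independent when $\alpha+\beta=1$, and then $\bar\gamma=\beta$. An *estimator* is any sequence of measurable functions of $(\gamma_t,\gamma_ty_t)_{0\le t\le k}$.

Two noise models are used, with a fixed $p\ge1$.

**(M)** The $p$-th moments of $x_0,w_k,v_k$ are bounded uniformly in $k$.

**(G)** The vectors $x_0,w_k,v_k$ are independent and centred Gaussian, with known covariances $P_0>0$, $Q\ge0$ and $R>0$.

The matrices are uncertain but constant, whereas [1] also permits time-varying errors. Some such restriction is needed. If a fresh independent error multiplies an exponentially growing state at each step, one lost packet already produces an exponentially large estimation error.

The gains of the estimator in [1], [2] depend only on time and on the channel history. The following observation therefore applies to it.

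**Proposition 1.** Assume (G) and fix $B$ and $C$. Let $A^{(\nu)}$, $\nu\ge1$, have eigenvalues $\lambda^{(\nu)}$ that are distinct and converge to a point outside the closed unit disc, with eigenvectors $q^{(\nu)}\notin\ker C$. Let
$$
\hat s_k=b_k+\sum_{l=0}^kW_{k,l}\,y_{k-l},
$$
where the coefficients depend only on $k$ and the channel history, and $W_{k,l}=0$ if $\gamma_{k-l}=0$. Then $\hat s_k-s_k$ is not bounded in probability for at least one of these plants.

**Proof.** Suppose otherwise, and discard finitely many plants so that all $|\lambda^{(\nu)}|>1$. Given the channel, the error is Gaussian with covariance at least
$$
\sum_lW_{k,l}RW_{k,l}^T+DP_0D^T,\qquad D=CA^k-\sum_lW_{k,l}CA^{k-l}.
$$
This covariance must be bounded in probability. Choose $M_\nu$ so that, for every $k$, the probabilities that its norm exceeds $M_\nu$ for plant $\nu$ sum to less than $\bar\gamma$. For each $k$ there is then a history with $\gamma_k=0$ on which all these bounds hold.

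For these histories, $W_k(z)=\sum_lW_{k,l}z^l$ has uniformly square-summable coefficients and $W_k(0)=0$. Moreover, $(\lambda^{(\nu)})^k[I-W_k(1/\lambda^{(\nu)})]Cq^{(\nu)}$ is bounded in $k$. A subsequence of $W_k$ converges on the unit disc to an analytic $W$ with $\det[I-W(1/\lambda^{(\nu)})]=0$ for all $\nu$. Hence $\det(I-W)\equiv0$, which contradicts $W(0)=0$. ◊

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues outside the unit circle. Under (G),
$$
\begin{aligned}
x_k&=A^k\xi+z_k,\qquad \xi=\Pi x_0+\sum_{t\ge0}A^{-t-1}\Pi Bw_t,\\
z_k&=A^k(I-\Pi)x_0+\sum_{0\le t<k}A^{k-1-t}(I-\Pi)Bw_t-\sum_{t\ge k}A^{k-1-t}\Pi Bw_t,
\end{aligned}\tag{2}
$$
where negative powers are taken on the range of $\Pi$. The term $A^k\xi$ is called the *trend*. Almost surely, $z_k$ grows at most polynomially.

Three further results are needed.

**Lemma 1** [14]. Let $g_t=\sum_iP_i(t)\mu_i^t$ be a nonempty finite sum with nonzero complex polynomials $P_i$ and nonzero $\mu_i$. Assume that no ratio $\mu_i/\mu_{i'}$, $i\ne i'$, is a root of unity. Then the number of integer zeros of $g$ is bounded by a constant depending only on $\sum_i(1+\deg P_i)$.

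**Lemma 2** [15]. Let $f\ge0$ be even with convex sublevel sets, and let $X$ be centred Gaussian. Then $\mathbf Ef(X+b)\ge\mathbf Ef(X)$ for every vector $b$.

**Lemma 3.** Let $\Omega$ be a random element.

(i) If a random vector $\theta$ has a conditional density given $\Omega$, and $h_k(\Omega)\to0$ almost surely, then the law of $(\theta+h_k,\Omega)$ tends to that of $(\theta,\Omega)$ in total variation.

(ii) Let $v$ be as in (G) and independent of $\Omega$, and let $\sum_{t\le k}|\rho_{k,t}(\Omega)|^2=o_P(1)$. Then replacing $v_t$ by $v_t+\rho_{k,t}$ changes the law of $(\Omega,v_0,\dots,v_k)$ by $o(1)$ in total variation.

**Proof.** Condition on $\Omega$ and use dominated convergence. Part (i) is the continuity of translations in $L^1$. For (ii), the total variation distance between two Gaussian laws with the same covariance is at most the Mahalanobis distance of their means. ◊

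## III. Requirements on the Communication Channel

Let $Z\ne\mathbb Z$ be a set of integers with period $N$. Let $g_1,\dots,g_a$ be the successive gaps between points of $\mathbb Z\setminus Z$ over one period, so that they sum to $N$. Define
$$
\pi(Z)=\prod_{i=1}^a\left[\bar\gamma+(1-\bar\gamma)(\alpha+\beta-1)^{g_i}\right]^{1/N}<1 . \tag{3}
$$
Each bracket equals $\Pr(\gamma_{g_i}=0\mid\gamma_0=0)$. By the Markov property, for every interval $\mathcal I$ of $L$ integers,
$$
c^{-1}\pi(Z)^L\le\Pr(\gamma_t=0\text{ for all }t\in\mathcal I\setminus Z)\le c\,\pi(Z)^L . \tag{4}
$$
This remains true conditionally on the channel state preceding $\mathcal I$.

A *cycle* of a polynomial $\psi$ is a nonzero sequence $f_t=\sum_ib_i\lambda_i^t$, $b_i\in\mathbb C$, in which the $\lambda_i$ are distinct nonzero roots of $\psi$ whose ratios are all roots of unity. These roots have a common modulus $r(f)$. The zero set $Z(f)$ is periodic and is not all of $\mathbb Z$. Only finitely many pairs $(r(f),Z(f))$ occur. Put
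$$
\Gamma_p(\psi)=\max_f\; r(f)^p\,\pi(Z(f)), \tag{5}
$$
with the value $0$ if there is no cycle. For a matrix, $\Gamma_p$ refers to its characteristic polynomial.

A single root gives $Z=\emptyset$ and $\pi(Z)=\beta$. For independent losses, $\Gamma_2<1$ is the condition that [5] gives for a known plant with one output and these eigenvalues.

**Estimation Procedure.** Let $\mathcal K$ be a compact set of real monic polynomials of degree $n$. At time $k$, choose measurably a $\chi'\in\mathcal K$ and vectors $s'_0,\dots,s'_k$ that minimize
$$
\sum_{t=0}^k\frac{|(\chi'*s')_t|^2+\gamma_t|y_t-s'_t|^2}{(1+k-t)^4}. \tag{6}
$$
Extend $s'$ by $(\chi'*s')_t=0$ for $t>k$. Take $s'_{k+i}$ as the estimate of $CA^ix_k$, $0\le i<n$.

For fixed $\chi'$, (6) is a strictly convex quadratic problem, so a minimizer exists by compactness. The procedure uses neither $B$, $C$, the noise statistics nor the channel parameters.

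**Theorem 1.** Consider all plants (1) whose characteristic polynomial lies in $\mathcal K$, with all noises satisfying (M).

(a) If $\Gamma_p(\chi\chi')<1$ for all $\chi,\chi'\in\mathcal K$, then the procedure satisfies
$$
\sup_k\mathbf E|s'_{k+i}-CA^ix_k|^p<\infty,\qquad 0\le i<n .
$$
The bound is uniform when $|A|,|B|,|C|$ and the moments in (M) are bounded.

(b) If $\Gamma_p(\chi\chi')>1$ for some $\chi,\chi'\in\mathcal K$, then there are two plants in the class such that every estimator has $\sup_k\mathbf E|\hat s_k-s_k|^p=\infty$ for at least one of them.

The proof is given in the appendix. The product $\chi\chi'$ appears because a loss pattern can make the modes of two different plants indistinguishable.

**Corollary 1.** Let losses be independent, let $\rho>1$, and let $\mathcal K$ contain all real monic polynomials of degree $n$ with roots in $|z|\le\rho$. One estimator has a bounded $p$-th error moment for every plant of this class if $\beta<\rho^{-2np}$. No estimator does if $\beta>\rho^{-2np}$.

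**Proof.** A cycle with at most $2n$ terms cannot vanish at $2n$ consecutive integers. Hence $\Gamma_p(\chi\chi')\le\rho^p\beta^{1/(2n)}$. For $\chi=z^n-\rho^n$ and $\chi'=z^n+\rho^n$, the sum of the $t$-th powers of all roots vanishes unless $2n$ divides $t$, which gives equality. ◊

The two plants in Theorem 1(b) have no process noise, and the boundary case is left open there. Neither restriction is present for small modelling errors.

**Theorem 2.** Assume (G). Let $A_0$, $B$ and $C\ne0$ be arbitrary, with $B$ and $C$ known. The following statements are equivalent.

1. $\Gamma_p(A_0)<1$.
2. There are a neighbourhood $\mathcal U$ of $A_0$ and an estimator such that $\sup_{A\in\mathcal U}\sup_k\mathbf E|\hat s_k-s_k|^p<\infty$.
3. There are a neighbourhood $\mathcal U$ of $A_0$ and an estimator such that $\sup_k\mathbf E|\hat s_k-s_k|^p<\infty$ for each $A\in\mathcal U$ that is similar to $A_0$.

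When they hold, (6) with a sufficiently small $\mathcal K$ is such an estimator.

The proof is given in the appendix. If $C$ has full column rank, the theorem is a statement about the state itself. By statement 3, exact knowledge of the eigenvalues does not relax the requirement.

If no two distinct unstable eigenvalues have a root of unity as their ratio, the condition is $\rho(A_0)^p\beta<1$, where $\rho(A_0)$ is the spectral radius. In the presence of such ratios, the loss can be large. Let $A_0$ be $r>1$ times a cyclic permutation matrix of order $n$, let $B=C=I$, and let losses be independent. The mean-square critical probability is $r^{-2}$ for the exact model [3], and $r^{-2n}$ under arbitrarily small uncertainty.

## IV. Distribution of the Optimal Estimation Error

Assume now (G), and let $A(\varepsilon),B(\varepsilon),C(\varepsilon)$ be real analytic functions of an unknown constant vector $\varepsilon$ near the nominal value $0$. The goal is to estimate the state, and $e_k=x_k-\hat x_k$ denotes the error.

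**(R1)** $A(0)$ has no eigenvalue on the unit circle. It has $m\ge1$ eigenvalues outside it, and these are simple and observable.

These eigenvalues $\lambda_i$ and their eigenvectors $q_i$ continue analytically in $\varepsilon$. Put $d_i=Cq_i$ and normalize by $d_i(0)^*d_i(\varepsilon)=1$, with conjugate vectors for conjugate eigenvalues. Let $r_1>\dots>r_J$ be the distinct moduli, and call $I_j=\{i:|\lambda_i|=r_j\}$ the $j$-th *level*. Let $\phi_j(\varepsilon)$ collect the real and imaginary parts of $(\lambda_i,d_i)$ for $i\in I_1\cup\dots\cup I_j$.

**(R2)** Near $0$, the levels do not change and every $\phi_j$ has constant rank.

By analyticity, (R2) holds at almost every parameter value where (R1) holds. The output trend reveals $\phi_j$ to accuracy $r_j^{-k}$. The state is large along $q_i$, $i\in I_j$, so this vector is needed to the same accuracy. This leads to the following test.

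**(D)** Near $0$, $\ker D\phi_j(\varepsilon)\subset\ker Dq_i(\varepsilon)$ for every $j$ and every $i\in I_j$.

It is convenient to change coordinates. For $j=1,\dots,J$ in turn, let $\theta^j$ be a maximal set of components of $\phi_j$ whose differentials at $0$, together with those already chosen, are independent. These components belong to level $j$. Complete them by a block $\theta^{J+1}$ to a chart $\theta$. Some blocks may be empty.

Fix a sufficiently small closed box $\Theta$ about the nominal value. By (R2), $\phi_j$ depends only on $\theta^1,\dots,\theta^j$. Condition (D) says that the same is true of $q_i$ for $i\in I_j$.

**Theorem 3.** Assume (G), (R1) and (R2).

(a) If (D) holds, there is an estimator with $e_k=O_P(1)$ for every $\theta\in\Theta$ and all $\alpha,\beta\in(0,1)$.

(b) If (D) fails, then every estimator, even one that receives all measurements, satisfies
$$
\int_\Theta{\Pr}_\theta(|e_k|\le M)\,d\theta\to0\qquad\text{for every }M .
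$$
In particular, for almost every $\theta$ its error is not bounded in probability.

The proof is given in the appendix.

To describe the optimal error, write the trend as $\sum_i\xi_i\lambda_i^kq_i$. For $i\in I_j$, put $\omega_i(k)=\xi_i(\lambda_i/r_j)^k$, and let $\bar x_k^j=\sum_{i\in I_j}\omega_i(k)q_i$. Let $D_j$ denote differentiation with respect to $\theta^j$. For given $\theta$ and $\xi$, define the *sensitivity plant*, with state $(\delta_k,g_k^1,\dots,g_k^J)$ and its own noises distributed as in (G):
$$
\begin{aligned}
\delta_{k+1}&=A\delta_k+\sum_{j=1}^J(D_jA\,[g_k^j])\,\bar x_k^j+Bw_k,\qquad g^j_{k+1}=r_jg_k^j,\\
\tilde y_k&=C\delta_k+\sum_{j=1}^J(D_jC\,[g_k^j])\,\bar x_k^j+v_k .
\end{aligned}\tag{7}
$$
Here $g_k^j$ has the dimension of $\theta^j$. Thus each parameter that affects $\phi_J$ acts as an additional unstable mode.

Run the Kalman filter of (7) with the channel $\gamma$, from any positive definite initial covariance. Let $\Sigma_k$ be the $\delta$-block of its filtering error covariance, and let $S_k=\{l\le0:\gamma_{k+l}=1\}$. For a bounded, uniformly continuous function $f$, set
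$$
\mathcal R_k(\theta)=\mathbf E_\theta f(\Sigma_k^{1/2}\mathcal N),
$$
where $\mathcal N$ is an independent standard normal vector. Attainability requires one more condition.

**(I)** Two points of $\Theta$ coincide if they have the same $\phi_J$ and the same spectral density $C(zI-A)^{-1}BQB^T(zI-A)^{-*}C^T$ on $|z|=1$.

**Theorem 4.** Assume (G), (R1), (R2) and (D).

(a) There is a function $\Sigma^\star$, independent of the initial covariance, such that
$$
\Sigma_k-\Sigma^\star(\theta,\omega(k),S_k)=o_P(1).
$$
If the unstable eigenvalues are real with distinct moduli, then $\Sigma^\star$ does not depend on $\omega$, and $\Sigma_k$ converges to a stationary distribution.

(b) Let $f$ also be nonnegative and even, with convex sublevel sets. Then every estimator satisfies
$$
\limsup_k\,[\mathbf E_\theta f(e_k)-\mathcal R_k(\theta)]\ge0\qquad\text{for almost every }\theta\in\Theta .
$$

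(c) If (I) holds, there is one estimator such that $\mathbf E_\theta f(e_k)-\mathcal R_k(\theta)\to0$ for every $\theta\in\Theta$, every bounded uniformly continuous $f$, and all $\alpha,\beta\in(0,1)$.

The proof is given in the appendix. The matrix $\Sigma_k$ has the operational meaning that the PCM lacks: its Gaussian mixture is asymptotically attained by an actual error and cannot be improved on a set of parameters of positive measure. When $\phi_J$ is constant, (7) is the plant itself, and the uncertainty costs nothing asymptotically.

## V. Numerical Examples

All numbers in this section are evaluated from the formulas above.

Consider first $A_0=r\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ with $B=C=I$ and $Q>0$. For the exact model, the mean-square threshold is $r^2\beta=1$ [6]. The zero set of a cycle is either empty or one parity class. Theorem 2 therefore gives the robust condition
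$$
r^4\left[\beta^2+(1-\alpha)(1-\beta)\right]<1 .
$$
Table I compares the two thresholds for the three channels used in [1].

**Table I.** Supremum of the admissible values of $r$.

| $(\alpha,\beta)$ | Exact model | Arbitrarily small uncertainty |
|---|---|---|
| $(0.95,\,0.05)$ | 4.472 | 2.115 |
| $(0.80,\,0.30)$ | 1.826 | 1.444 |
| $(0.08,\,0.92)$ | 1.043 | 1.021 |

Consider next the plant of [1], with
$$
A_0=\begin{bmatrix}1.1234&0.0196\\0&0.9802\end{bmatrix},\quad B=I,\quad C=[1\;\;-1],\quad Q=\begin{bmatrix}1.9608&0.0195\\0.0195&1.9605\end{bmatrix}.
$$
The outcome depends on which entries of $A$ carry a small constant error.

1. *The $(1,2)$ entry, as in [1].* Both $\lambda_1$ and $q_1$ are constant. In the numerator of the spectral density, the coefficient of $z$ is affine in this entry with slope $Q_{12}-Q_{22}\ne0$, so (I) holds. The error distribution of the Kalman filter of the true plant is asymptotically attainable.

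2. *The $(1,1)$ entry.* Conditions (D) and (I) hold, but every linear estimator fails for some admissible plant by Proposition 1. The optimal covariance is the upper left $2\times2$ block of the stationary Riccati solution for the state matrix $\begin{bmatrix}A&q_1\\0&\lambda_1\end{bmatrix}$, $q_1=[1\;\;0]^T$, and the output matrix $[1\;\;-1\;\;0]$.

3. *The $(1,1)$ and $(2,1)$ entries.* The vector $q_1$ moves along the level curves of $\lambda_1$, so (D) fails. No state estimator has an error bounded in probability, except on a null set of plants. The output can still be estimated with a bounded mean-square error when $\beta<1.1234^{-2}\approx0.792$.

## VI. Concluding Remarks

For constant modelling errors, the channel requirement for robust output estimation has been determined. It is governed by the eigenvalues alone under small unstructured errors, and by pairs of admissible spectra when only the characteristic polynomial is constrained. For regular structured errors, a rank test decides whether the state can be tracked. Under identifiability, the optimal error is described by the Riccati recursion of the sensitivity plant.

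The estimators constructed here are not recursive. Recursive versions, the boundary case of Theorem 1, moment thresholds for structured errors, and Section IV with eigenvalues on the unit circle remain open.

## Appendix: Proofs of the Technical Results

**Lemma 4.** Let $\psi$ be real and monic of degree $2n$, with $\Gamma_p(\psi)<1$. There are a neighbourhood $\mathcal V$ of $\psi$ and random variables $H_k$, depending only on the channel, with $\sup_k\mathbf EH_k^p<\infty$ and the following property. If $\psi'\in\mathcal V$, $V\ge0$, and a real sequence $\Delta$ vanishing at negative times satisfies
$$
|(\psi'*\Delta)_t|+\gamma_t|\Delta_t|\le(1+k-t)^2V\qquad(t\le k), \tag{a.1}
$$
then $|(\Delta_k,\dots,\Delta_{k-2n+1})|\le H_kV$.

**Proof.** Let $F$ be the companion matrix of $\psi$, acting on vectors of $2n$ consecutive values. Let $\ell(\sigma)$ be the most recent entry of such a vector $\sigma$. For a block $\gamma_1,\dots,\gamma_L$, define
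$$
\mathcal O=\{\sigma:\ \ell(F^t\sigma)=0\text{ whenever }\gamma_t=1,\ 1\le t\le L\},
$$
and let $\kappa$ be the norm of $F^L$ restricted to $\mathcal O$. The first step is to show that
$$
\max_{b\in\{0,1\}}\mathbf E[\kappa^p\mid\gamma_0=b]\to0\qquad(L\to\infty). \tag{a.2}
$$

Choose $N$ so that every root of unity among the ratios of nonzero roots of $\psi$ has order dividing $N$. Let $L\ge4n$ and $\kappa>0$, and let a unit vector $\sigma\in\mathcal O$ attain $\kappa$. For $t\ge2n$,
$$
g_t:=\ell(F^t\sigma)=\sum_{\lambda\ne0}P_\lambda(t)\lambda^t ,
$$
where the polynomials $P_\lambda$ have bounded coefficients and are not all zero. Take a root $\lambda$ of largest modulus $r$ with $P_\lambda\neq0$. Then $\kappa\le cL^{2n}r^L$.

Among the roots $\mu$ with $\mu^N=\lambda^N$, let $\nu$ be the largest degree of $P_\mu$, and let $b_\mu$ be the coefficient of $t^\nu$ in $P_\mu$. Then $f_t=\sum_\mu b_\mu\mu^t$ is a cycle of modulus $r$.

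Fix a residue $a$ modulo $N$ with $f_a\ne0$. In the sequence $i\mapsto g_{a+Ni}$, the polynomial multiplying $(\lambda^N)^i$ has leading coefficient $N^\nu f_a\ne0$. No ratio of two distinct $N$-th powers of roots is a root of unity. By Lemma 1, this sequence has a bounded number of zeros.

Since $g$ vanishes at every received time, all but at most $E$ received times of the block lie in $Z(f)$, where $E$ depends only on $\psi$. There are at most $(L+1)^E$ choices for the exceptional times. Changing one channel symbol changes the probability of a path by a bounded factor. By (4), the event just described has conditional probability at most $c(L+1)^E\pi(Z(f))^L$. Summing over the finitely many pairs $(r,Z)$ bounds the left side of (a.2) by $cL^{2np+E}\Gamma_p(\psi)^L$. This proves (a.2).

Fix $L$ and $\epsilon>0$ with $\max_b\mathbf E[(\kappa+\epsilon)^p\mid\gamma_0=b]\le1/2$. Orthogonal decomposition along $\mathcal O$ gives, for each of the finitely many block patterns,
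$$
|F^L\sigma|\le\kappa|\sigma|+c\sum_{t=1}^L\gamma_t|\ell(F^t\sigma)|\qquad\text{for all }\sigma .
$$
For $\psi'$ in a small neighbourhood $\mathcal V$, the same inequality holds for its companion matrix, with $\kappa+\epsilon$ in place of $\kappa$. Hence $\sigma_t=(\Delta_t,\dots,\Delta_{t-2n+1})$ satisfies
$$
|\sigma_{t+L}|\le(\kappa+\epsilon)|\sigma_t|+c\max_{t<t'\le t+L}\left(|(\psi'*\Delta)_{t'}|+\gamma_{t'}|\Delta_{t'}|\right),
$$
where $\kappa$ is evaluated on the block $(t,t+L]$.

Let $\kappa_b$ belong to the block $(k-(b+1)L,\,k-bL]$. Iterating back to negative times and using (a.1) gives $|\sigma_k|\le H_kV$, with
$$
H_k=c\sum_{b\ge0}(1+b)^2\prod_{b'<b}(\kappa_{b'}+\epsilon).
$$
By the Markov property, the $b$-th product has $L^p$ norm at most $2^{-b/p}$. Minkowski's inequality completes the proof. ◊

**Proof of Theorem 1.** (a) Let $\chi$ be the true characteristic polynomial. By the Cayley–Hamilton theorem, $(\chi*s)_t$ is a linear combination of $w_{t-n},\dots,w_{t-1}$ when $t\ge n$. When $t<n$, it is a linear combination of $x_0,w_0,\dots,w_{t-1}$. The coefficients are bounded, so its $p$-th moments are bounded. Put
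$$
V^2=\sum_{t=0}^k(1+k-t)^{-4}\left(|(\chi*s)_t|^2+|v_t|^2\right).
$$
The variable $V$ is independent of the channel. It is at most $\sum_t(1+k-t)^{-2}(|(\chi*s)_t|+|v_t|)$, so it is bounded in $L^p$ uniformly in $k$.

The pair $(\chi,s)$ is feasible in (6), so the minimum is at most $V^2$. For $\Delta=s-s'$,
$$
(\chi\chi')*\Delta=\chi'*(\chi*s)-\chi*(\chi'*s'),\qquad \gamma_t|\Delta_t|\le|v_t|+\gamma_t|y_t-s'_t| . \tag{a.3}
$$
Thus each coordinate of $\Delta$ satisfies (a.1), with $\psi'=\chi\chi'$ and $cV$ in place of $V$.

Cover the compact set of products $\chi\chi'$ by finitely many neighbourhoods from Lemma 4, and add the corresponding variables $H_k$. Their independence of $V$ shows that $\Delta_k,\dots,\Delta_{k-2n+1}$ are bounded in $L^p$. The first identity in (a.3) extends this bound to $\Delta_{k+1},\dots,\Delta_{k+n-1}$. Finally, $s_{k+i}-CA^ix_k$ is a bounded linear combination of $w_k,\dots,w_{k+i-1}$. This proves (a).

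(b) Take a cycle $f$ of $\chi\chi'$ with $r^p\pi(Z)>1$. After shifting the index and scaling, assume $f_0=1$. The real sequence $g=\operatorname{Re}f$ vanishes on $Z$. For suitable $N$ and a root $\lambda$ of the cycle, $g_{Ni}=\operatorname{Re}\lambda^{Ni}$. Hence $|g_k|\ge r^k/2$ for infinitely many $k$.

Write $g=s-s'$, where $s$ collects the terms whose roots are roots of $\chi$. The real sequences $s$ and $s'$ satisfy the recursions with polynomials $\chi$ and $\chi'$. Realize them as the first outputs of two companion-form plants with deterministic initial states, $w=0$, and the same $v$. Any other outputs are set to zero.

If every received time in $[0,k]$ lies in $Z$, the two plants produce the same data. One of the two errors is then at least $|g_k|/2$. By (4), the sum of the two $p$-th moments is at least $c\,(r^p\pi(Z))^k$ for infinitely many $k$. ◊

**Proof of Theorem 2.** Let $\chi_0$ be the characteristic polynomial of $A_0$. The polynomials $\chi_0$ and $\chi_0^2$ have the same cycles. Under statement 1, Lemma 4 gives a neighbourhood of $\chi_0^2$ that contains all products from a small compact neighbourhood $\mathcal K$ of $\chi_0$. The proof of Theorem 1(a) then gives statement 2, which implies statement 3.

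Suppose that $\Gamma_p(A_0)\ge1$. Take a cycle with $r^p\pi(Z)\ge1$ and $f_0=1$. Then $r>1$. Write
$$
g_l=\operatorname{Re}f_l=\sum_\lambda b_\lambda\lambda^l,\qquad b_{\bar\lambda}=\overline{b_\lambda},
$$
where $\lambda$ runs over the distinct eigenvalues of modulus $r$. Choose left eigenvectors $u_\lambda^T$ of $A_0$ with $u_{\bar\lambda}=\overline{u_\lambda}$, and a real vector $a$ with $|Ca|=1$. For small $\theta=(\theta_\lambda)$ with $\theta_{\bar\lambda}=\overline{\theta_\lambda}$, put
$$
T_\theta=I+a\sum_\lambda\theta_\lambda u_\lambda^T,\qquad A_\theta=T_\theta A_0T_\theta^{-1}.
$$
If statement 3 held, the $p$-th moments would be uniformly bounded on some set of $\theta$ of positive Lebesgue measure. Draw $\theta$ uniformly from that set.

Apply (2) to $T_\theta^{-1}x_t$, whose state matrix is $A_0$, and let $\eta=(I-\Pi)T_\theta^{-1}x_0$. Then
$$
s_t=CA_0^t\xi+Ca\sum_\lambda\theta_\lambda\lambda^t\xi_\lambda+CT_\theta z_t(\theta,\eta,w),\qquad \xi_\lambda=u_\lambda^T\xi .
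$$
For fixed $(\theta,w)$, the map $x_0\mapsto(\xi,\eta)$ is an affine bijection. Therefore $\theta$ has a conditional density given $\Omega=(\xi,\eta,w,\gamma)$, and every $\xi_\lambda$ is nonzero almost surely. Both $z_t$ and its derivative in $\theta$ grow at most polynomially in $t$.

Fix $L$. Keeping $\Omega$ fixed, shift $\theta_\lambda$ by $r^Lb_\lambda\lambda^{-k}/\xi_\lambda$. For $t\le k$, this changes $s_t$ by $r^Lg_{t-k}Ca$, plus a remainder that is almost surely exponentially small in $k$, uniformly in $t$. At $t=k$, the change has norm $r^L+o(1)$.

Let $G$ be the event that $\gamma_{k+l}=0$ for all $l\in(-L,0]\setminus Z$. On $G$,
$$
\sum_{t\le k}\gamma_t\,r^{2L}g_{t-k}^2\le c\sum_{l\le-L}r^{2(L+l)}\le c ,
$$
with a constant independent of $k$ and $L$. Given $(\theta,\Omega)$, the shifted and unshifted data are Gaussian with the same covariance. On $G$, when the remainder is small, their means are at bounded Mahalanobis distance, so the two laws overlap by a fixed positive amount. No estimate is within $r^L/3$ of both values of $s_k$. The two conditional probabilities of an error at least $r^L/3$ therefore sum to at least a fixed positive constant.

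Integrate this inequality. By Lemma 3(i), the two integrals differ by $o(1)$. By (4),
$$
\liminf_k\Pr(|\hat s_k-s_k|\ge r^L/3)\ge c\,\pi(Z)^L ,
$$
where $c>0$ does not depend on $L$. Summing over the layers $[r^{L-1}/3,\,r^L/3)$ and using Fatou's lemma gives
$$
\liminf_k\mathbf E|\hat s_k-s_k|^p\ge c\sum_{L\ge1}(r^p\pi(Z))^L=\infty .
$$
This contradicts the choice of the law of $\theta$. ◊

**Conventions for Theorems 3 and 4.** Let $\eta$ be the coordinates of $(I-\Pi)x_0$ in an analytic basis of the stable subspace. Then
$$
x_t=\sum_i\xi_i\lambda_i^tq_i+z_t(\theta,\eta,w),\qquad y_t=\sum_i\xi_i\lambda_i^td_i+u_t,\qquad u_t=Cz_t+v_t .
$$
Vectors indexed by $i$ are conjugate-symmetric and are regarded as real vectors. As above, if $\theta$ has a density, then $(\theta,\xi,\eta)$ has a conditional density given $(w,\gamma)$. Every $\xi_i$ is nonzero almost surely. The process $z_t$ and its $\theta$-derivative grow at most polynomially, and $\sup_t\mathbf E|z_t|^2<\infty$.

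**Proof of Theorem 3.** (a) Let $\tau$ be the first time of the most recent run of $2m$ received packets. Such a run exists with probability tending to one, and $k-\tau=O_P(1)$. If there is none, the estimate is set to zero. Choose $\tilde\theta\in\Theta$ and $\tilde a$ to minimize
$$
\sum_{l=0}^{2m-1}\Big|y_{\tau+l}-\sum_i\tilde a_i\tilde\lambda_i^l\tilde d_i\Big|^2 ,
$$
where tildes denote evaluation at $\tilde\theta$. The true values $\theta$ and $a_i=\xi_i\lambda_i^\tau$ leave a residual $O_P(1)$. Hence, for $0\le l<2m$,
$$
\sum_i\left[(a_id_i-\tilde a_i\tilde d_i)\tilde\lambda_i^l+a_id_i(\lambda_i-\tilde\lambda_i)\frac{\lambda_i^l-\tilde\lambda_i^l}{\lambda_i-\tilde\lambda_i}\right]=O_P(1).
$$
The $2m\times2m$ matrix of the coefficients $\tilde\lambda_i^l$ and the divided differences is close to a confluent Vandermonde matrix. It is therefore uniformly invertible when $\Theta$ is small. So $a_id_i-\tilde a_i\tilde d_i$ and $a_id_i(\lambda_i-\tilde\lambda_i)$ are $O_P(1)$.

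Multiplying by $d_i(0)^*$ gives $a_i-\tilde a_i=O_P(1)$, and then
$$
|a_i|\left(|\lambda_i-\tilde\lambda_i|+|d_i-\tilde d_i|\right)=O_P(1).
$$
The block $\theta^j$ consists of components of $(\lambda_i,d_i)_{i\in I_j}$. With $\hat a_i=\tilde a_i\tilde\lambda_i^{k-\tau}$, it follows that
$$
r_j^k(\theta^j-\tilde\theta^j)=O_P(1)\quad(j\le J),\qquad \xi_i\lambda_i^k-\hat a_i=O_P(1). \tag{a.4}
$$
By (D), $q_i-\tilde q_i=O_P(r_j^{-k})$ for $i\in I_j$. Thus $\hat x_k=\sum_i\hat a_i\tilde q_i$ has error $O_P(1)$.

(b) Let $j$ be the first level at which (D) fails. There is a coordinate direction $\mathbf e$ in the blocks $\theta^{j+1},\dots,\theta^{J+1}$ such that $\partial_{\mathbf e}q_i\not\equiv0$ for some $i\in I_j$. By analyticity, this derivative is nonzero almost everywhere. Draw $\theta$ uniformly from $\Theta$, and put
$$
b_k=\sum_{i\in I_j}\omega_i(k)\,\partial_{\mathbf e}q_i .
$$
For almost every $\theta$, this is a fixed nonzero linear map applied to a rotation of a nondegenerate Gaussian vector. Therefore $\sup_k\Pr(|b_k|\le\epsilon)\to0$ as $\epsilon\to0$.

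Fix $K>0$ and an integer $N$. For $a=1,\dots,N$, shift $\theta$ by $aKr_j^{-k}\mathbf e$, keeping $(\xi,\eta,w)$ fixed, and call the resulting state $x_k^a$. The output trends of levels up to $j$ and the state trends of levels below $j$ do not change. The later levels and $z_t$ change by exponentially small amounts for $t\le k$. Hence all outputs up to time $k$ change by exponentially small amounts, while
$$
x_k^a=x_k+aKb_k+o_P(1).
$$

The shift depends only on $\theta^1,\dots,\theta^j$, which it leaves unchanged. By Lemma 3(i), the estimator fed with the shifted data is within $M$ of $x_k^a$ with probability $\Pr(|e_k|\le M)+o(1)$. By Lemma 3(ii), the same holds when it is fed with the unshifted data. Up to probability $o(1)$, these $N$ events are disjoint on $\{K|b_k|>3M\}$. Thus
$$
\limsup_k\Pr(|e_k|\le M)\le\frac1N+\sup_k\Pr(|b_k|\le3M/K).
$$
Let $K,N\to\infty$. The last assertion follows from Fatou's lemma. ◊

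**A regression problem.** Let $S$ be a set of nonpositive integers. Suppose that $Y_lh+u_l$ is observed for $l\in S$, and that $Xh+z$ is to be estimated. Here $(z,u)$ is centred Gaussian, and $h$ is an independent centred Gaussian vector with precision matrix $\Lambda$. Let $K=\operatorname{Cov}(u_S)$ and $G=\operatorname{Cov}(z,u_S)$, and put
$$
M=(\Lambda+Y^TK^{-1}Y)^{-1},\qquad U=X-GK^{-1}Y .
$$
The weights of the conditional mean and the conditional covariance are
$$
W=GK^{-1}+UMY^TK^{-1},\qquad \Sigma=\operatorname{Cov}(z)-GK^{-1}G^T+UMU^T . \tag{a.5}
$$
These formulas also make sense for $\Lambda=0$ if $Y$ is injective. In that case, $WY=X$ and $\Sigma=\operatorname{Cov}(z-Wu)$.

**Lemma 5.** Suppose that a sequence of such problems satisfies, with fixed $c,\mu>0$,
$$
K\ge\mu I,\qquad |K_{ll'}|\le ce^{-\mu|l-l'|},\qquad |G_l|+|Y_l|\le ce^{-\mu|l|}.
$$
Suppose that all its data, including the indicator of $S$, converge entrywise to those of a problem with $\Lambda=0$ and $Y$ injective. Then $\Sigma$ converges. Moreover, $W$ converges in the norm $\sup_le^{\epsilon|l|}|W_l|$, for some $\epsilon>0$ depending only on $c$ and $\mu$.

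**Proof.** Extend $K$ by the identity, and $G$ and $Y$ by zero, outside $S$. The operators $K$ are uniformly bounded and uniformly positive on $\ell^2$, and they converge strongly. Hence their inverses converge strongly.

The decay of the weights follows from the conjugation argument of [20]. Let $T=\operatorname{diag}(e^{2\epsilon|l|})$. For small $\epsilon$, Schur's test gives $|TKT^{-1}-K|\le\min(\mu,1)/2$, so $TK^{-1}T^{-1}$ is uniformly bounded. The rows of $K^{-1}Y$ and $K^{-1}G^T$ thus converge and are uniformly $O(e^{-2\epsilon|l|})$. Both claims now follow from (a.5). ◊

**Proof of Theorem 4.**

*Step 1: the limit problem.* For $h=(h^0,h^1,\dots,h^J)$ with $h^0=(h_i^0)$, and for $l\in\mathbb Z$, define
$$
X_l(\omega)h=\sum_j\sum_{i\in I_j}\left\{h_i^0\lambda_i^lq_i+\omega_i\,D_j(\lambda_i^lq_i)[h^j]\right\}.
$$
Define $Y_l(\omega)$ in the same way, with $d_i$ in place of $q_i$.

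Let $z^{\rm st}$ be the stationary solution of the state equation, obtained from two-sided noise. Let $\mathcal P(\theta,\omega,S)$ be the regression problem with
$$
\Lambda=0,\qquad X=X_0(\omega),\qquad Y=(Y_l(\omega))_{l\in S},\qquad z=z_0^{\rm st},\qquad u_l=Cz_l^{\rm st}+v_l .
$$
Denote its covariance by $\Sigma^\star(\theta,\omega,S)$.

The map $Y$ is injective if all $\omega_i\ne0$ and $S$ contains $2m$ consecutive integers. Indeed, if $Yh=0$, the confluent Vandermonde matrix gives, for $i\in I_j$,
$$
D_j\lambda_i[h^j]=0,\qquad h_i^0d_i+\omega_iD_jd_i[h^j]=0 .
$$
Multiplying by $d_i(0)^*$ gives $h_i^0=0$. Then $D_jd_i[h^j]=0$, and $h^j=0$ by the choice of $\theta^j$.

For large $L$, with probability close to one, $S_k$ contains such a run inside $[-L,0]$ and $1/L\le|\omega_i(k)|\le L$ for all $i$. The corresponding set of triples $(\theta,\omega,S)$ is compact. By a subsequence argument, Lemma 5 holds uniformly on it. This is how the lemma is applied to random data below.

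Two more facts are needed. First, $z_t=z_t^{\rm st}+A^t(I-\Pi)(x_0-z_0^{\rm st})$, and $\operatorname{Cov}(z_t,\xi)$ decays exponentially by (2). So, given $\theta$ and $\xi$, the process $z$ is Gaussian and, for some $\mu>0$,
$$
\mathbf E[z_t\mid\xi]=O(e^{-\mu t})|\xi|,\qquad \operatorname{Cov}(z_t,z_{t'}\mid\xi)=\operatorname{Cov}(z_t^{\rm st},z_{t'}^{\rm st})+O(e^{-\mu(t+t')}). \tag{a.6}
$$

Second, define $L_k$ by
$$
(L_kh)^j=r_j^kh^j,\qquad (L_kh)^0_i=\lambda_i^k\left(h_i^0+k\xi_i\lambda_i^{-1}D_j\lambda_i[h^j]\right),\quad i\in I_j .
$$
The product rule gives
$$
X_{k+l}(\xi)=X_l(\omega(k))L_k,\qquad Y_{k+l}(\xi)=Y_l(\omega(k))L_k . \tag{a.7}
$$
The map $L_k$ is block diagonal by levels, and the inverse of its $j$-th block has norm $O(kr_j^{-k})$.

*Step 2: part (a).* Differentiate the identities $A\lambda_i^tq_i=\lambda_i^{t+1}q_i$ and $Cq_i=d_i$ with respect to $\theta^j$. This shows that $\delta_t=X_t(\xi)h$ and $g_t^j=r_j^th^j$ solve (7) without noise, with output $Y_t(\xi)h$.

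Subtract such a solution with $h^j=g_0^j$, and apply (2) to the difference. The noisy solution of (7) then takes the form
$$
\delta_t=X_t(\xi)h+z_t,\qquad \tilde y_t=Y_t(\xi)h+Cz_t+v_t ,
$$
where $h$ is a nondegenerate Gaussian vector and (a.6) holds with conditioning on $h$.

Regress $z$ on $h$, and use $L_kh$ as the regression parameter. Its precision tends to zero. By (a.6) and (a.7), the regressors differ from $X_0(\omega(k))$ and $Y_l(\omega(k))$ by $O(kr_J^{-k})$ for $-k\le l\le0$. Because $|l|\le k$, this is $o(1)e^{-\mu'|l|}$ for some $\mu'>0$. Lemma 5 now gives the first claim.

If each level consists of one real eigenvalue, changing $\omega$ only rescales the blocks $h^j$. This leaves $\Sigma^\star$ unchanged. Since $S_k$ is stationary, the second claim follows.

*Step 3: part (b).* It suffices to prove that
$$
\liminf_k\int[\mathbf E_\theta f(e_k)-\mathcal R_k(\theta)]\,\varrho(\theta)\,d\theta\ge0 \tag{a.8}
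$$
for every probability density $\varrho$ on $\Theta$. Indeed, if (b) failed on a set of positive measure, the uniform density on that set would violate (a.8) by the reverse Fatou lemma.

Cut $\varrho$ into finitely many pieces. It may then be assumed that there are constants $\bar r_j$ with
$$
\max(r_{j+1},\sqrt{r_j})<\bar r_j<r_j
$$
on its compact support, where $r_{J+1}=1$. Draw $\theta$ from $\varrho$. Perturb $\theta^j$ and $(\xi_i)_{i\in I_j}$, for $j\le J$, by independent standard normal vectors multiplied by $\bar r_j^{-k}$. Call the whole perturbation $\zeta_k$. By Lemma 3(i), generating the data and the state from the perturbed values changes the risk by $o(1)$.

By (D), the state and output trends of level $j$ depend only on $\theta^1,\dots,\theta^j$ and their own amplitudes. For $t\le k$, the perturbation changes the total trends by $X_t(\xi)\zeta_k$ and $Y_t(\xi)\zeta_k$, up to remainders of two kinds:

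- second-order terms, of size $O_P(k^2r_j^k\bar r_j^{-2k})$;
- effects of an earlier block $j'<j$ on level $j$, of size $O_P(kr_j^k\bar r_{j'}^{-k})$.

Both are exponentially small, as is the change in $z_t$ and $Cz_t$. By Lemma 3(ii) and the uniform continuity of $f$, they may all be dropped at a cost $o(1)$.

Now reveal the unperturbed $(\theta,\xi)$ to the estimator, and condition on the channel. Subtract the known trends and conditional means. By (a.7), what remains is a Gaussian regression problem with parameter $L_k\zeta_k$. Its precision has norm
$$
O\big(k^2\max_j(\bar r_j/r_j)^{2k}\big)\to0 .
$$
By (a.6) and Lemma 5, its conditional covariance is $\Sigma^\star(\theta,\omega(k),S_k)+o_P(1)$. Lemma 2 bounds the conditional risk below by the expectation of $f$ under the centred Gaussian law with that covariance. Together with part (a), this proves (a.8).

*Step 4: part (c).* Start from the estimates in (a.4). For received times $k+l\le k$, form the residuals
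$$
\hat u_{k+l}=y_{k+l}-\sum_i\hat a_i\tilde\lambda_i^l\tilde d_i .
$$
Let $h$ have components $h_i^0=\xi_i\lambda_i^k-\hat a_i$ and $h^j=r_j^k(\theta^j-\tilde\theta^j)$. Then $h=O_P(1)$. Put $\underline r=\min_\Theta r_J>1$. Taylor's formula, (a.4) and (D) give, uniformly in $l\le0$,
$$
\begin{aligned}
\hat u_{k+l}&=Y_l(\omega(k))h+u_{k+l}+o_P(1)(1+l^2)\,\underline r^{\,l},\\
x_k-\sum_i\hat a_i\tilde q_i&=X_0(\omega(k))h+z_k+o_P(1).
\end{aligned}\tag{a.9}
$$

For each lag $a\ge0$, let $\hat K_a$ be the average of $\hat u_{t+a}\hat u_t^T$ over the received pairs. The number of such pairs grows linearly in $k$. The differences $\hat u_t-u_t$ have a sum of squares that is $O_P(1)$, and the covariances of the Gaussian process $u$ decay exponentially. Hence $\hat K_a$ converges in probability to the stationary autocovariance $K_a(\theta)$.

Let $\hat\theta$ agree with $\tilde\theta$ in its first $J$ blocks, and choose its last block to minimize
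$$
\sum_{a\ge0}2^{-a}\min\{1,|\hat K_a-K_a(\hat\theta)|\},
$$
with $\hat K_a=0$ when no pair is available. The minimum tends to zero in probability. By compactness and (I), $\hat\theta-\theta=o_P(1)$. By (a.4), $\hat\omega_i=\hat a_i/r_j(\hat\theta)^k$ satisfies $\hat\omega-\omega(k)=o_P(1)$.

Let $\hat W$ be the weights of $\mathcal P(\hat\theta,\hat\omega,S_k\cap[-k,0])$, or zero if they are undefined. Define the estimator
$$
\hat x_k=\sum_i\hat a_i\tilde q_i+\sum_l\hat W_l\,\hat u_{k+l}.
$$
Let $W$ be the weights of $\mathcal P(\theta,\omega(k),S_k\cap[-k,0])$. By Lemma 5, $\sup_le^{\epsilon|l|}|\hat W_l-W_l|=o_P(1)$. Since $WY=X_0$, (a.9) yields
$$
e_k=z_k-\sum_lW_lu_{k+l}+o_P(1).
$$
The weights $W$ depend only on $(\theta,\xi,\gamma)$ and decay exponentially. Given $(\xi,\gamma)$, the main term is therefore Gaussian. By (a.6) and Lemma 5, its mean is $o_P(1)$ and its covariance is $\Sigma^\star(\theta,\omega(k),S_k)+o_P(1)$. Part (a) completes the proof. ◊
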